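# Ball Information: A Gaussian Correlation Inequality for Randomly Centered Balls in Banach Space

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ball Covariance compares the joint probability of a product of two balls, centered at an observation, with the product of their marginal probabilities. We average the logarithm of the ratio over the center and call the result Ball Information. For jointly Gaussian random objects in two separable Banach spaces with arbitrary norms, we prove three properties: (i) Ball Information is nonnegative, and nondecreasing in the scale of the cross-covariance; (ii) at any single pair of positive radii, it vanishes if and only if the objects are independent; (iii) it is at most 3/2 times the mutual information, and it converges to the mutual information, finite or not, as the radii shrink.

Property (i) comes from an extension of the Gaussian correlation inequality to random centers. If $G$ has a centered Gaussian law $\gamma$, and $K,L$ are closed symmetric convex neighborhoods of the origin, then for every $t\ge0$,
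$$E\log\gamma\big(tG+(K\cap L)\big)\ \ge\ E\log\gamma(tG+K)+E\log\gamma(tG+L).$$
The case $t=0$ is Royen's theorem. Letting $t\to\infty$ shows that the mean squared distance from a standard normal vector to a symmetric convex set is subadditive under intersection. The inequality also yields the existence of the randomly centered small ball constant of fractional Brownian motion in the supremum norm.

**KEYWORDS:** Ball covariance; Gaussian correlation inequality; Log-concave measure; Mutual information; Small ball probability.

## 1. Introduction

Curves, images and random fields are often compared in norms that do not come from an inner product. A dependence measure for such data should work with whichever norm the application supplies.

Distance covariance (Székely, Rizzo, and Bakirov 2007) characterizes independence in spaces of strong negative type (Lyons 2013), a class that excludes many Banach spaces. The test of Heller, Heller, and Gorfine (2013) and the Ball Covariance of Pan et al. (2020) instead compare joint and marginal probabilities of balls centered at the observations. In infinite dimensions, the independence-zero equivalence theorem of Pan et al. concerns mixtures of a discrete law and a law with a continuous density relative to a Gaussian measure. Wang et al. (2021) gave related identification results under geometric conditions.

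These results address whether the discrepancy on balls vanishes. They do not determine its sign or say what its size measures. In finite dimensions, the ratio of ball probabilities tends to a density ratio, which is the basis of familiar estimators of mutual information (Prichard and Theiler 1995; Kraskov, Stögbauer, and Grassberger 2004). In infinite dimensions this argument is unavailable, because differentiation along balls can fail even for a Gaussian measure on a Hilbert space (Preiss 1981).

For a Gaussian law and balls centered at the mean, the sign is given by the Gaussian correlation inequality. It was proved in the plane by Pitt (1977) and in general by Royen (2014). Milman (2025) gave another proof, and Nakamura and Tsuji (2025) extended it to convex sets with Gaussian barycenter at the origin. None of these results covers a ball centered at an observation, and the inequality is false for some individual centers. Averaging the probability over the center leads back to Royen's setting, since the difference of two observations is Gaussian. The averaged *logarithm* does not reduce in this way. It is the quantity relevant to information and to quantization (Dereich 2003; Dereich and Lifshits 2005).

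This article proves the correlation inequality for the averaged logarithm, and identifies the small-radius limit of the gap as the mutual information. To our knowledge the inequality is new for every $t>0$.

The proof has two main steps and does not use Royen's theorem. First, a Gaussian vector conditioned on a product of convex sets has a covariance matrix that is an average of Gaussian covariance matrices of the same block form. This step combines the rotation of two independent copies, as used by Lieb (1990) and Nakamura and Tsuji (2024), with the characterization of normality of Lukacs (1942). Second, a trace inequality controls the additional term produced by the random center.

Section 2 defines Ball Information and states the main theorems. Section 3 gives a test of independence, Section 4 gives two applications, and Section 5 concludes. The proofs are in the appendix.

## 2. Ball Information

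### 2.1. A Correlation Inequality With Random Centers

Let $\mathscr X$ and $\mathscr Y$ be real separable Banach spaces. Unless stated otherwise, $(X,Y)$ is a centered Gaussian element of $\mathscr X\times\mathscr Y$, with law $\theta$ and marginals $\mu$ and $\nu$. The law $\theta$ may be singular with respect to $\mu\otimes\nu$.

A *window* is a closed, convex, symmetric neighborhood of the origin. For a centered Gaussian measure $\gamma$, a window $K$ and $t\ge0$, put
$$\Lambda_t(\gamma,K)=-\int\log\gamma(tx+K)\,\gamma(dx).$$
This number is finite (Section A.4).

**Definition 2.1.1.** For windows $K\subset\mathscr X$ and $L\subset\mathscr Y$, let
$$\mathbf{BI}_t(\theta;K,L)=\int\log\frac{\theta\{(tx+K)\times(ty+L)\}}{\mu(tx+K)\,\nu(ty+L)}\,\theta(dx,dy).$$
Equivalently, $\mathbf{BI}_t(\theta;K,L)=\Lambda_t(\mu,K)+\Lambda_t(\nu,L)-\Lambda_t(\theta,K\times L)$. The *Ball Information* at radii $r,s>0$ is
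$$\mathbf{BI}(r,s)=\mathbf{BI}_1\big(\theta;\bar B(0,r),\bar B(0,s)\big).$$

At $t=1$ the balls are centered at an observation, as in Ball Covariance. The definition is then translation invariant, so the results on $\mathbf{BI}(r,s)$ hold for Gaussian laws with any mean.

For $0\le\tau\le1$, let $\theta_\tau$ be the law of $(X,\tau Y+\sqrt{1-\tau^2}\,Y')$, where $Y'\sim\nu$ is independent of $(X,Y)$. It has the marginals of $\theta$ and $\tau$ times its cross-covariance.

**Theorem 2.1.1 (Correlation inequality with random centers).** *For every centered Gaussian $\theta$, all windows $K,L$ and every $t\ge0$, the function $\tau\mapsto\mathbf{BI}_t(\theta_\tau;K,L)$ vanishes at $0$ and is nondecreasing on $[0,1]$. In particular,*
$$\mathbf{BI}_t(\theta;K,L)\ge0 .$$

Taking $Y=X$ and using induction gives the following form.

**Corollary 2.1.1.** *If $\gamma$ is a centered Gaussian measure on a separable Banach space and $K_1,\dots,K_m$ are windows, then for every $t\geq 0$,*
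$$\Lambda_t(\gamma,K_1\cap\dots\cap K_m)\le\sum_{i=1}^m\Lambda_t(\gamma,K_i).\tag{1}$$

**Remark 2.1.1.** The average over the center cannot be removed. For standard normal variables with correlation $\rho\in(0,1)$, the ratio of small ball probabilities at $(x,-x)$ tends to $(1-\rho^2)^{-1/2}\exp\{-\rho x^2/(1-\rho)\}$. This is less than one for large $x$.

### 2.2. Independence and Mutual Information

**Theorem 2.2.1 (Independence-zero equivalence at a single scale).** *Let $\theta$ be centered Gaussian, let $K,L$ be bounded windows, and let $t\ge0$. Then $\mathbf{BI}_t(\theta;K,L)=0$ if and only if $X$ and $Y$ are independent.*

By Jensen's inequality, every dependent Gaussian pair therefore satisfies
$$\int\frac{[\theta-\mu\otimes\nu]\{\bar B(x,r)\times\bar B(y,s)\}}{\mu\{\bar B(x,r)\}\,\nu\{\bar B(y,s)\}}\,\theta(dx,dy)\ \ge\ e^{\mathbf{BI}(r,s)}-1>0$$
for all $r,s>0$. The numerator is the discrepancy that Ball Covariance squares. The denominator corresponds to the inverse probability weights of Pan et al. (2020).

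Let $\mathbf{MI}(X,Y)\in[0,\infty]$ be the mutual information, that is, the relative entropy of $\theta$ with respect to $\mu\otimes\nu$.

**Theorem 2.2.2 (Recovery of mutual information).** *Let $\theta$ be centered Gaussian and let $t\ge0$.*

*(a) For all windows $K,L$, we have $\mathbf{BI}_t(\theta;K,L)\le(1+t^2/2)\,\mathbf{MI}(X,Y)$.*

*(b) As the diameters of the windows $K$ and $L$ tend to zero, $\mathbf{BI}_t(\theta;K,L)\to\mathbf{MI}(X,Y)$, whether or not the limit is finite.*

The limit does not depend on the norms or on the relative speed of the two radii.

**Remark 2.2.1.** Some restriction on the law is necessary for such conclusions. Davies (1971) constructed distinct probability measures $\mu_0,\mu_1$ on a compact metric space that agree on all closed balls. Embed that space isometrically in $C[0,1]$, let $Y$ be a fair coin, and draw $X$ from $\mu_Y$. The pair is dependent, but every ball ratio centered at an observation equals one.

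### 2.3. Empirical Ball Information

Let $(X_i,Y_i)$, $i=1,\dots,n$, be an iid sample, and fix $r,s>0$. Let $\Delta_i^X$, $\Delta_i^Y$ and $\Delta_i^{XY}$ be the proportions of indices $k\le n$ for which, respectively, $\|X_k-X_i\|\le r$, $\|Y_k-Y_i\|\le s$, and both hold. The index $k=i$ is counted. Define
$$\widehat{\mathbf{BI}}_n=\frac1n\sum_{i=1}^n\log\frac{\Delta_i^{XY}}{\Delta_i^X\Delta_i^Y}.$$
This requires $O(n^2)$ operations once the distances are known.

**Proposition 2.3.1.** *If $\theta$ is Gaussian, then $\widehat{\mathbf{BI}}_n\to\mathbf{BI}(r,s)$ in $L^1$.*

## 3. Test of Independence

Because the sign of Ball Information is known, a one-sided test can be used. Its $p$-value is the proportion of permutations of $Y_1,\dots,Y_n$ that give a statistic at least as large as the observed one. As a permutation test, it controls the Type I error under independence for any marginal laws.

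**Theorem 3.1.** *For any fixed $r,s>0$, the $p$-value tends to zero in probability under every dependent Gaussian law on $\mathscr X\times\mathscr Y$.*

## 4. Applications

### 4.1. Distance to an Intersection

**Theorem 4.1.1.** *Let $G$ be standard normal in $\mathbb R^d$, and let $K,L\subset\mathbb R^d$ be nonempty, closed, convex and symmetric about the origin. Then, for Euclidean distance,*
$$E\operatorname{dist}(G,K\cap L)^2\le E\operatorname{dist}(G,K)^2+E\operatorname{dist}(G,L)^2 .$$

For linear subspaces this is the subadditivity of codimension. Symmetry cannot be omitted. For two half-planes that meet in a thin wedge at the origin, the right side is $1$ and the left side is close to $3/2$.

### 4.2. Randomly Centered Small Balls

Dereich and Lifshits (2005) established the existence of the randomly centered small ball constant for Brownian motion. Inequality (1) gives it for every Hurst index. The argument adapts the use of correlation inequalities for centered balls by Shao (2003).

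**Theorem 4.2.1.** *Let $\mu$ be the law of fractional Brownian motion with Hurst index $\alpha\in(0,1)$ on $C[0,1]$, with the supremum norm. Then*
$$\lim_{r\downarrow0}\ r^{1/\alpha}\int-\log\mu\{\bar B(x,r)\}\,\mu(dx)$$
*exists and lies in $(0,\infty)$.*

## 5. Conclusion

For Gaussian laws in arbitrary separable Banach spaces, the ball probabilities underlying Ball Covariance give a dependence measure with a definite sign. It detects dependence at every pair of radii and recovers mutual information at small radii.

Several questions remain. We have not determined whether $3/2$ can be replaced by $1$ in the upper bound for $\mathbf{BI}(r,s)$. Proposition 2.3.1 treats fixed radii, so a data-driven choice of shrinking radii needs further work. It would also be useful to know which non-Gaussian laws satisfy Theorem 2.1.1.

## Appendix: Proofs

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and $\preceq$ is the positive semidefinite order. Standard facts on Gaussian measures and Wiener chaos are in Bogachev (1998) and Janson (1997).

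### A.1. Covariance Matrices Under a Convex Hessian Constraint

**Lemma A.1.** *Let $\mathcal K$ be a compact convex set of positive definite $d\times d$ matrices. Suppose $V\in C^2(\mathbb R^d)$ and $\nabla^2V(x)\in\mathcal K$ for all $x$. Then the covariance matrix of the density proportional to $e^{-V}$ lies in the convex hull of $\{A^{-1}:A\in\mathcal K\}$.*

*Proof.* Let $\mathcal V$ consist of the $C^1$ functions with Lipschitz gradient whose Hessian lies in $\mathcal K$ almost everywhere. Let $\mathcal S$ be the set of the corresponding covariance matrices.

We first show that $\mathcal S$ is compact. After a translation and the addition of a constant, each $V\in\mathcal V$ satisfies $V(0)=0$ and $\nabla V(0)=0$. Then $c_1|x|^2\le V(x)\le c_2|x|^2$, with positive constants depending only on $\mathcal K$, and the gradients are uniformly Lipschitz. By the Arzelà–Ascoli theorem, every sequence of such functions has a subsequence converging locally in $C^1$. The limit is in $\mathcal V$, because the Hessians of all its mollifications lie in the closed convex set $\mathcal K$. The covariance matrices converge by dominated convergence.

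Let $\Sigma$ be an extreme point of the convex hull of $\mathcal S$. Then $\Sigma\in\mathcal S$, so it comes from some $V\in\mathcal V$. Take independent $\xi,\xi'$ with density proportional to $e^{-V}$, and set
$$w=(\xi+\xi')/\sqrt2,\qquad v=(\xi-\xi')/\sqrt2 .$$
Given $w$, the density of $v$ is proportional to $e^{-V_w}$, where
$$V_w(v)=V\Big(\frac{w+v}{\sqrt2}\Big)+V\Big(\frac{w-v}{\sqrt2}\Big).$$
This function is even, and its Hessian is almost everywhere the mean of two elements of $\mathcal K$. Hence $E(vv^\top\mid w)\in\mathcal S$. This random matrix has mean $\Sigma$, so extremality forces $E(vv^\top\mid w)=\Sigma$ almost surely.

Put $m(h)=Ee^{h^\top\xi}$. Multiplying the last identity by $e^{h^\top(\xi+\xi')}$ and taking expectations gives
$$m\nabla^2m-\nabla m\nabla m^\top=m^2\Sigma .$$
Thus $\nabla^2\log m\equiv\Sigma$, and $\xi$ is Gaussian. So $V$ is quadratic and $\Sigma^{-1}\in\mathcal K$. The lemma follows because a compact convex set in finite dimensions is the convex hull of its extreme points. ∎

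### A.2. A Trace Inequality

Fix the splitting $\mathbb R^d=\mathbb R^p\times\mathbb R^q$, and let $S=\operatorname{diag}(I_p,-I_q)$. For a positive definite $C$, let $C^\circ=(C-SCS)/2$ be its off-diagonal part. Let $\mathcal J(C)$ be the closed convex hull of the matrices $(C+D)^{-1}$, where $D$ is positive definite and block diagonal. Every $J\in\mathcal J(C)$ satisfies $0\preceq J\preceq C^{-1}$. Define
$$a_C(J)=-\operatorname{tr}(C^\circ J),\qquad b_C(J)=-\operatorname{tr}\{C^\circ(J-JCJ)\}.$$
The identity
$$C-C(C+D)^{-1}C=(C^{-1}+D^{-1})^{-1}\tag{2}$$
shows that $J\mapsto C-CJC$ is an affine bijection from $\mathcal J(C)$ onto $\mathcal J(C^{-1})$.

For symmetric $B$ with $\|B\|<1$, put $g(B)=\operatorname{tr}\{B^2(I-B^2)^{-1}\}$. Contractions do not increase singular values, so $g(TBT^\top)\le g(B)$ when $\|T\|\le1$.

**Lemma A.2.** *Let $J\in\mathcal J(C)$.*

*(a) $0\le a_C(J)\le a_C(C^{-1})$.*

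*(b) $b_C(J)\ge0$.*

*(c) Suppose $C=I+N$ with $N=C^\circ$. Put $\Sigma=C-CJC$, $W=C^{-1/2}\Sigma C^{-1/2}$ and $\Gamma=N^2(I-N^2)^{-1}$. Then $0\preceq W\preceq I$, and*
$$b_C(J)\le2\operatorname{tr}\{\Gamma W(I-W)\}.$$

*Proof.* (a) It suffices to take $J=M^{-1}$ with $M=C+D$. Let $M_0$ and $C_0$ be the block diagonal parts of $M$ and $C$, and put $B=M_0^{-1/2}C^\circ M_0^{-1/2}$. Since $SBS=-B$ and $I+B$ is positive definite, the spectrum of $B$ is symmetric and lies in $(-1,1)$. Therefore
$$a_C(M^{-1})=-\operatorname{tr}\{B(I+B)^{-1}\}=g(B)\ge0.\tag{3}$$
The same formula holds for $D=0$. The upper bound follows because $M_0^{-1/2}C_0^{1/2}$ is a contraction.

(b) Let $J_i=M_i^{-1}$ with $M_i=C+D_i$, for $i=1,2$. It suffices to prove
$$2\operatorname{tr}(C^\circ J_1CJ_2)\ge\operatorname{tr}(C^\circ J_1)+\operatorname{tr}(C^\circ J_2).\tag{4}$$
Indeed, averaging (4) over both indices gives (b) for convex combinations, and continuity gives it on the closure.

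Define $T_1,T_2:\mathbb R^d\to\mathbb R^{3d}$ by
$$T_1x=(C^{1/2}x,\ D_1^{1/2}x,\ 0),\qquad T_2x=(C^{1/2}x,\ 0,\ D_2^{1/2}x).$$
Then $T_i^\top T_i=M_i$ and $T_1^\top T_2=C$. Set
$$U_i=T_iJ_iT_i^\top,\qquad\Theta_i=T_iSJ_iT_i^\top .$$
The matrix $U_i$ is an orthogonal projection of rank $d$. Moreover $\Theta_i^2=U_i$ and $\Theta_i=U_i\Theta_iU_i$.

Write $\Theta_i=H_i+O_i$, with $H_i$ symmetric and $O_i$ antisymmetric. Adding $\Theta_i^2=U_i$ to its transpose gives
$$H_i^2=U_i+O_i^\top O_i\succeq U_i .$$
Also $H_i=U_iH_iU_i$. So $H_i$ vanishes on the kernel of $U_i$, and its eigenvalues on the range of $U_i$ have modulus at least one. Consequently $U_i=f(H_i)$, where $f(x)=\min(|x|,1)$.

Let $(\lambda_j,e_j)$ and $(\lambda'_k,e'_k)$ be orthonormal eigensystems of $H_1$ and $H_2$. Since $f$ is 1-Lipschitz,
$$\|U_1-U_2\|_2^2=\sum_{j,k}\{f(\lambda_j)-f(\lambda_k')\}^2\langle e_j,e_k'\rangle^2\le\|H_1-H_2\|_2^2\le\|\Theta_1-\Theta_2\|_2^2 .\tag{5}$$
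Using $SCS=C-2C^\circ$ and $SM_iS=M_i-2C^\circ$, we compute
$$\|\Theta_i\|_2^2=d-2\operatorname{tr}(C^\circ J_i),\qquad \operatorname{tr}(\Theta_1^\top\Theta_2)=\operatorname{tr}(U_1U_2)-2\operatorname{tr}(C^\circ J_1CJ_2).$$
Substituting these identities and $\|U_i\|_2^2=d$ in (5) gives (4).

(c) We have $J=C^{-1/2}(I-W)C^{-1/2}$, so $0\preceq W\preceq I$. Since $(C^{-1})^\circ=-N(I-N^2)^{-1}$,
$$b_C(J)=-\operatorname{tr}\{N(I+N)^{-1}W(I-W)\},\qquad b_{C^{-1}}(\Sigma)=\operatorname{tr}\{N(I-N)^{-1}W(I-W)\}.$$
Their sum is $2\operatorname{tr}\{\Gamma W(I-W)\}$. The second term is nonnegative by (b), because $\Sigma\in\mathcal J(C^{-1})$. ∎

### A.3. An Interpolation Formula

In this section $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ are standard normal, with cross-covariance $R$. The windows $K,L$ are *polyhedral*, meaning finite intersections of slabs $\{|\ell|\le1\}$ with $\ell$ linear. The covariance matrix of $\theta_\tau$ is
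$$C=C_\tau=I+N,\qquad N=N_\tau=\tau\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}.$$
For $\tau<1$, let $\Sigma(z)$ be the covariance matrix of $\theta_\tau$ conditioned on $z+K\times L$, and put
$$J(z)=C^{-1}-C^{-1}\Sigma(z)C^{-1}.$$
Let $\zeta,\zeta'$ be independent centered normal vectors with covariance $t^2C$. For $0\le\sigma\le1$, put
$$J_\sigma=E\{J(\sqrt\sigma\,\zeta+\sqrt{1-\sigma}\,\zeta')\mid\zeta\}.$$

**Proposition A.3.** *The matrices $J(z)$ and $J_\sigma$ belong to $\mathcal J(C)$. For $0\le\tau_1\le1$,*
$$\mathbf{BI}_t(\theta_{\tau_1};K,L)=\int_0^{\tau_1}\Big[E\,a_C\{J(\zeta)\}+t^2\int_0^1E\,b_C(J_\sigma)\,d\sigma\Big]\frac{d\tau}{2\tau}.\tag{6}$$

*Proof.* **Smoothing.** Choose a smooth even convex function $\psi\geq0$ on $\mathbb R$, with zero set $[-1,1]$ and bounded derivatives of every positive order. Let $\Psi=m\sum_i\psi\circ\ell_i$, where the $\ell_i$ define the slabs of $K\times L$. The Hessian of $\Psi$ is bounded, positive semidefinite and block diagonal. As $m\to\infty$, $e^{-\Psi}$ decreases to the indicator of $K\times L$.

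Fix $m$. Let $p_\tau$ be the density of $\theta_\tau$, and put
$$u_\tau(z)=-\log\int e^{-\Psi(w-z)}p_\tau(w)\,dw,\qquad\Lambda(\tau)=Eu_\tau(\zeta).$$
The function $u_\tau$ is even and has at most linear growth. Its derivatives of positive order in $z$ are bounded uniformly in $\tau$. These bounds justify the differentiations below.

For the moment, define $\Sigma(z)$, $J(z)$ and $J_\sigma$ using the density proportional to $e^{-\Psi(w-z)}p_\tau(w)$. Differentiating $\int e^{-\Psi(w)}p_\tau(w+z)\,dw$ gives $\nabla^2u_\tau(z)=J(z)$. Apply Lemma A.1 with
$$\mathcal K=\{C^{-1}+D:\ D\text{ block diagonal},\ 0\preceq D\preceq cI\},$$
where $c$ bounds the Hessian of $\Psi$. It gives $\Sigma(z)\in\mathcal J(C^{-1})$. By (2), $J(z)\in\mathcal J(C)$, and by convexity $J_\sigma\in\mathcal J(C)$.

**Differentiation.** The Gaussian density satisfies $2\tau\,\partial_\tau p_\tau=\operatorname{tr}(N\nabla^2p_\tau)$. Hence
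$$2\tau\,\partial_\tau u_\tau=\operatorname{tr}(NJ)-\nabla u_\tau^\top N\nabla u_\tau .$$
Differentiating the law of $\zeta$ as well, we obtain
$$2\tau\Lambda'(\tau)=(1+t^2)E\operatorname{tr}\{NJ(\zeta)\}-E\{\nabla u_\tau(\zeta)^\top N\nabla u_\tau(\zeta)\}.\tag{7}$$

We use the Gaussian covariance identity (see Houdré, Pérez-Abreu, and Surgailis 1998); Hu (1997) applied identities of this kind to convex functions. For smooth $f_1,f_2$ with bounded gradients, it states that
$$\operatorname{Cov}\{f_1(\zeta),f_2(\zeta)\}=t^2\int_0^1E\{\nabla f_1(\zeta_1)^\top C\,\nabla f_2(\zeta_2)\}\,d\sigma .$$
Here $\zeta_i=\sqrt\sigma\,\zeta+\sqrt{1-\sigma}\,\zeta_i'$, and $\zeta,\zeta_1',\zeta_2'$ are iid. Since $\nabla u_\tau$ is odd, $\nabla u_\tau(\zeta)$ has mean zero. Applying the identity to its coordinates gives
$$E\{\nabla u_\tau(\zeta)\nabla u_\tau(\zeta)^\top\}=t^2\int_0^1E(J_\sigma CJ_\sigma)\,d\sigma .$$
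Also $EJ_\sigma=EJ(\zeta)$. By (7), $-2\tau\Lambda'(\tau)$ equals the bracket in (6). Thus $\Lambda(0)-\Lambda(\tau_1)$ equals the right side of (6) for $\tau_1<1$.

**Limits.** Let $G,G'$ be independent standard normal vectors. Since $\|C_\tau\|\le2$, there is $\varepsilon>0$ such that, for all $\tau\in[0,1]$,
$$P\{C_\tau^{1/2}(G-tG')\in K\times L\mid G'\}\ge P(|G-tG'|\le\varepsilon\mid G').\tag{8}$$
The logarithm of the right side is integrable.

Let $m\to\infty$. By monotone convergence, $\Lambda(\tau)$ tends to $\Lambda_t(\theta_\tau,K\times L)$, which is finite by (8). The matrices $J(z)$ converge pointwise and stay in the closed set $\mathcal J(C)$. For $\tau_1<1$ the integrands are uniformly bounded, because $N/\tau$ is fixed and $0\preceq J\preceq C^{-1}$. Since $\theta_0=\mu\otimes\nu$, this proves (6) for $\tau_1<1$.

Finally, the marginals give no mass to the boundaries of $K$ and $L$, or to their dilates. So the left side of (8) is almost surely continuous at $\tau=1$. By (8) and dominated convergence, the left side of (6) is continuous at $\tau_1=1$. The integrand in (6) is nonnegative by Lemma A.2, so monotone convergence extends (6) to $\tau_1=1$. ∎

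### A.4. Proof of Theorem 2.1.1

**Finiteness.** This is a standard argument; compare Dereich (2003). Let $\mathcal H$ be the Cameron–Martin space of $\gamma$, with unit ball $B_{\mathcal H}$. If $h\in\mathcal H$ and $tx-h\in K/2$, then the Cameron–Martin formula and symmetry give
$$\gamma(tx+K)\ge\gamma(h+K/2)\ge\gamma(K/2)\,e^{-|h|_{\mathcal H}^2/2}.$$
The set $A=\{x:tx\in K/2\}$ has positive measure. On $A+sB_{\mathcal H}$ we obtain
$$-\log\gamma(tx+K)\le-\log\gamma(K/2)+t^2s^2/2 .$$
The Gaussian isoperimetric inequality gives $\gamma(A+sB_{\mathcal H})\ge\Phi\{\Phi^{-1}(\gamma(A))+s\}$, where $\Phi$ is the standard normal distribution function. Hence $\Lambda_t(\gamma,K)<\infty$.

**Reduction to finite dimensions.** Replace $\mathscr X$ and $\mathscr Y$ by the supports of $\mu$ and $\nu$, which are closed subspaces. If either is $\{0\}$, all the theorems of Section 2 are trivial.

Let $\mathcal G_X$ be the closure of $\mathscr X^*$ in $L^2(\mu)$. Fix an orthonormal basis $\xi_1,\xi_2,\dots$ of $\mathcal G_X$ contained in $\mathscr X^*$. Define $\mathcal G_Y$ and $\eta_1,\eta_2,\dots$ in the same way. If a basis is finite, indices below are truncated at its length. Let $\mathsf R$ be the contraction with entries $\mathsf R_{ij}=E\xi_i(X)\eta_j(Y)$. The objects are independent exactly when $\mathsf R=0$.

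By separability and the Hahn–Banach theorem, $K=\bigcap_i\{|\ell_i|\le1\}$ for a sequence $\ell_i\in\mathscr X^*$. Let $K_n$ be the intersection of the first $n$ slabs. Extend $\xi_1,\dots,\xi_n$ to an orthonormal basis of the span of $\xi_1,\dots,\xi_n,\ell_1,\dots,\ell_n$. In these coordinates $K_n$ is a polyhedral window. Define $L_n$ likewise. Proposition A.3 applies to $K_n,L_n$, with $R$ a compression of $\mathsf R$.

Monotone convergence, applied to each of the three finite terms $\Lambda_t$, gives
$$\mathbf{BI}_t(\theta_\tau;K_n,L_n)\longrightarrow\mathbf{BI}_t(\theta_\tau;K,L).\tag{9}$$
By Lemma A.2 and (6), the left side vanishes at $\tau=0$ and is nondecreasing in $\tau$. The same holds for the limit. ∎

### A.5. Proof of Theorem 2.2.1

Independence clearly gives zero. Suppose now that $\mathsf R\ne0$.

**A lower bound.** Put $\kappa=(t^2+1/2)^{1/2}$. Let $f_K(x',x)$ be the indicator that both points $\kappa x'\pm x/\sqrt2$ lie in $K$. Define $f_L$ likewise. Both functions are even in each argument separately. Let
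$$Q(\sigma,\tau)=\iint f_K(x',x)f_L(y',y)\,\theta_\sigma(dx',dy')\,\theta_\tau(dx,dy).$$
Mehler's formula gives $Q(\sigma,\tau)=\sum_{j,m}c_{jm}\sigma^j\tau^m$. Here $c_{jm}$ is the inner product in $L^2(\theta\otimes\theta)$ of the chaos components of $f_K$ and $f_L$ of bidegree $(j,m)$. By the Cauchy–Schwarz inequality, $\sum|c_{jm}|\le1$. By evenness, only even $j$ and $m$ occur. Consequently the derivative in the second argument satisfies
$$\partial_2Q(\tau,\tau)\ge2c_{02}\tau-4\tau^3\qquad\text{when }\tau^2\le1/2.\tag{10}$$

First take polyhedral windows in finite dimensions, as in Section A.3. Put $F(z)=\theta_\tau(z+K\times L)$. Let $Z_1,Z_2\sim\theta_\tau$ be independent of each other and of $\zeta$, and let $v=(Z_1-Z_2)/\sqrt2$. Then
$$F(z)^2\Sigma(z)=E\big[vv^\top\mathbf 1\{Z_1,Z_2\in z+K\times L\}\big].$$
Also $2\tau\,\partial_\tau\log p_\tau(v)=v^\top C^{-1}NC^{-1}v-\operatorname{tr}(NC^{-1})$. Hence
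$$F(z)^2a_C\{J(z)\}=2\tau\,E\big[(\partial_\tau\log p_\tau)(v)\,\mathbf 1\{Z_1,Z_2\in z+K\times L\}\big].$$
The vector $\{(Z_1+Z_2)/2-\zeta\}/\kappa$ has law $\theta_\tau$ and is independent of $v$. Averaging over $z=\zeta$ therefore gives
$$E\big[F(\zeta)^2a_C\{J(\zeta)\}\big]=2\tau\,\partial_2Q(\tau,\tau).$$
Since $F\le1$ and $a_C,b_C\ge0$, formulas (6) and (10) imply
$$\mathbf{BI}_t(\theta;K,L)\ge c_{02}\tau_0^2-\tau_0^4\qquad\text{whenever }\tau_0^2\le1/2.\tag{11}$$
This extends to general windows by (9), because $f_{K_n}\to f_K$ and $f_{L_n}\to f_L$ in $L^2$. It remains to show that $c_{02}>0$.

**Positivity of $c_{02}$.** Put $\varphi(x)=\int f_K(x',x)\mu(dx')$. The second chaos component of $\varphi$ is represented by the symmetric Hilbert–Schmidt operator $A$ on $\mathcal G_X$ with
$$\langle A\xi,\xi\rangle=E\{(1-\xi^2)\varphi(X)\}\qquad\text{for unit vectors }\xi .$$

Fix such a $\xi$, and write $X=\xi e+X^\perp$. Here $e=E(\xi X)\ne0$, and $X^\perp$ is independent of $\xi$. Let $\omega(s)=E\varphi(se+X^\perp)$. This is the probability that a centered Gaussian element of $\mathscr X^2$, shifted by $s(e,-e)/\sqrt2$, lies in $K\times K$.

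By Anderson's inequality, $\omega$ is even and nonincreasing in $|s|$. It is positive near zero, and it tends to zero at infinity because $K$ is bounded. Therefore
$$\langle A\xi,\xi\rangle=E\big[(1-\xi^2)\{\omega(\xi)-\omega(1)\}\big]>0 .$$
So $A$ has an orthonormal eigenbasis $(e_i)$ with eigenvalues $\alpha_i>0$, and the second chaos component of $\varphi$ is $-\frac12\sum_i\alpha_i(e_i^2-1)$. The same argument for $L$ gives a basis $(e_j')$ of $\mathcal G_Y$ and eigenvalues $\beta_j>0$. Thus
$$c_{02}=\frac12\sum_{i,j}\alpha_i\beta_j\{Ee_i(X)e_j'(Y)\}^2 ,$$
which is positive because $\mathsf R\ne0$. Taking $\tau_0^2=c_{02}/2$ in (11) gives $\mathbf{BI}_t(\theta;K,L)\ge c_{02}^2/4>0$. ∎

### A.6. Proof of Theorem 2.2.2

We use the following facts (Gelfand and Yaglom 1959). Jointly normal vectors with identity covariances and cross-covariance $R$ have mutual information $-\frac12\log\det(I-RR^\top)$. Mutual information does not increase under measurable maps. Finally, $\mathbf{MI}(X,Y)$ is the increasing limit of $\mathbf{MI}_k$, the mutual information between $(\xi_i)_{i\le k}$ and $(\eta_j)_{j\le k}$.

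Integrating over the singular values of $R$ gives
$$-\tfrac12\log\det(I-RR^\top)=\int_0^1g(N_\tau)\frac{d\tau}{2\tau}.\tag{12}$$

**Part (a).** Lemma A.2 and (3) give $a_C(J)\le g(N)$. Since $W(I-W)\preceq I/4$ and $\operatorname{tr}\Gamma=g(N)$, Lemma A.2 also gives $b_C(J)\le g(N)/2$. Now apply (6), (12) and (9).

**Preparation for part (b).** Fix $k$, and suppose $K$ and $L$ lie in the balls of radius $\delta$ about the origin. Include $\xi_i/(\delta\|\xi_i\|_{\mathscr X^*})$, $i\le k$, among the functionals defining $K$, and do the same for $L$. Work with $K_n,L_n$ for large $n$.

Let $\Pi$ be the projection onto the first $k$ coordinates of each block. On $z+K_n\times L_n$, each of these coordinates lies in an interval of length at most a constant times $\delta$. Hence
$$\operatorname{tr}\{\Pi\Sigma(z)\}\le c_k\delta^2,\tag{13}$$
where $c_k$ does not depend on $n,z,\tau,K$ or $L$. The same bound holds for averages of $\Sigma(z)$.

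**Lower limit.** Fix $0<\tau_0<\tau_1<1$, and let $\tau\le\tau_1$. First take $J=(C+D)^{-1}$, and put $P=(I+D)^{-1}$ and $\Sigma=C-CJC$. By (3),
$$a_C(J)=g(P^{1/2}NP^{1/2})\ge g(\Pi PNP\Pi).$$
Since $C^{-1}\preceq I/(1-\tau)$, identity (2) gives $I-P=(I+D^{-1})^{-1}\preceq\Sigma/(1-\tau)$. Thus
$$\|\Pi PNP\Pi-\Pi N\Pi\|_2\le2\|(I-P)\Pi\|_2\le2\Big\{\frac{\operatorname{tr}(\Pi\Sigma)}{1-\tau}\Big\}^{1/2}.$$
The function $g$ is Lipschitz on symmetric matrices of order at most $2k$ and norm at most $\tau_1$. So there is a constant $c=c(k,\tau_1)$ with
$$a_C(J)+c\{\operatorname{tr}(\Pi\Sigma)\}^{1/2}\ge g(\Pi N\Pi).$$
The left side is continuous and concave in $J$, so the inequality holds on all of $\mathcal J(C)$. Combining it with (6), (13) and (9), we get
$$\mathbf{BI}_t(\theta;K,L)\ge\int_{\tau_0}^{\tau_1}\big\{g(\Pi N_\tau\Pi)-c\sqrt{c_k}\,\delta\big\}\frac{d\tau}{2\tau}.$$
Let $\delta\to0$, and then $\tau_0\to0$ and $\tau_1\to1$. By (12), the lower limit of $\mathbf{BI}_t$ is at least $\mathbf{MI}_k$. Letting $k\to\infty$ shows that it is at least $\mathbf{MI}(X,Y)$.

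**Upper limit.** We may assume $\mathbf{MI}(X,Y)<\infty$. The determinant formula then gives $\|\mathsf R\|_2<\infty$ and $\rho:=\|\mathsf R\|<1$. In particular,
$$\varepsilon_k:=\sum_{i>k}\sum_j\mathsf R_{ij}^2+\sum_{j>k}\sum_i\mathsf R_{ij}^2\longrightarrow0 .$$
Put $\Sigma=C-CJ_\sigma C$. Lemma A.2(c) and the bound $C^{-1}\Gamma\preceq(1-\rho)^{-2}N^2$ give
$$b_C(J_\sigma)\le2\operatorname{tr}(\Gamma W)\le2(1-\rho)^{-2}\|\Sigma^{1/2}N\|_2^2 .$$
Split $N=\Pi N+(I-\Pi)N$. By (13) and $\Sigma\preceq2I$,
$$\|\Sigma^{1/2}N\|_2^2\le\tau^2(2c_k\delta^2+4\varepsilon_k).$$
Using $a_C\le g(N)$ in (6), and then (9), we obtain
$$\mathbf{BI}_t(\theta;K,L)\le\mathbf{MI}(X,Y)+\frac{t^2(c_k\delta^2+2\varepsilon_k)}{(1-\rho)^2}.$$
Let $\delta\to0$ and then $k\to\infty$. ∎

### A.7. Proofs of Proposition 2.3.1 and Theorem 3.1

Let $\Delta$ be any one of $\Delta_1^X,\Delta_1^Y,\Delta_1^{XY}$. Let $\pi$ be the corresponding ball probability, given the first observation. Conditionally, $n\Delta-1$ is binomial with parameters $n-1$ and $\pi$. Hence $\Delta\to\pi$ almost surely, and $E(\Delta^{-1}\mid X_1,Y_1)\le\pi^{-1}$.

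By Jensen's inequality, $E(-\log\Delta)\le E(-\log\pi)<\infty$. Fatou's and Scheffé's lemmas then give $\log\Delta\to\log\pi$ in $L^1$. Exchangeability proves Proposition 2.3.1.

Now apply an independent uniform permutation to the $Y$ sample, and mark the resulting quantities with a star. Condition on the data and on the partner of $X_1$. Then $n\Delta_1^{XY*}-1$ is hypergeometric, with mean $(n\Delta_1^X-1)(n\Delta_1^{Y*}-1)/(n-1)$ and variance at most $n$. Both marginal proportions are bounded away from zero in probability. So the first log ratio of the permuted statistic tends to zero in probability.

Its positive part is at most $-\log\Delta_1^X$, which is uniformly integrable. By exchangeability, $E(\widehat{\mathbf{BI}}_n^*)_+\to0$. Under dependence, $\beta=\mathbf{BI}(r,s)>0$ by Theorem 2.2.1. The expected $p$-value is therefore at most
$$P(\widehat{\mathbf{BI}}_n<\beta/2)+2\beta^{-1}E(\widehat{\mathbf{BI}}_n^*)_+\longrightarrow0 .\qquad∎$$

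### A.8. Proofs for Section 4

*Proof of Theorem 4.1.1.* Let $\gamma$ be the standard normal law, and suppose first that $K,L$ are windows. A convex set $A$ with nonempty interior satisfies $-t^{-2}\log\gamma(tA)\to\frac12\inf_{x\in A}|x|^2$ as $t\to\infty$. Hence
$$-t^{-2}\log\gamma(tG+tK)\longrightarrow\tfrac12\operatorname{dist}(G,K)^2 .$$
For $t\ge1$, the left side lies between $0$ and $|G|^2/2-\log\gamma(K)$. The same statements hold for $L$ and $K\cap L$. Apply (1) to $tK$ and $tL$, divide by $t^2$, and use dominated convergence.

For general $K,L$, apply this result to their closed $\varepsilon$-neighborhoods $K_\varepsilon,L_\varepsilon$. By compactness, $\operatorname{dist}(x,K_\varepsilon\cap L_\varepsilon)$ increases to $\operatorname{dist}(x,K\cap L)$ as $\varepsilon\downarrow0$. Monotone convergence completes the proof. ∎

*Proof of Theorem 4.2.1.* Work with continuous paths starting at zero. Let $\lambda(T)$ be the value of $\Lambda_1$ for the window $\{\sup_{[0,T]}|x|\le1\}$. It is finite and nondecreasing in $T$. By self-similarity, the value for the window $\{\sup_{[0,T]}|x|\le r\}$ is $\lambda(Tr^{-1/\alpha})$. We must show that $\lambda(T)/T$ has a limit in $(0,\infty)$.

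Fix $T\ge1$, $\delta\in(0,1)$ and an integer $n\geq1$. Impose the constraints
$$\sup_{0\le s\le T}|x(kT+s)-x(kT)|\le1\qquad(0\le k<n),$$
$$|x((i+1)2^jT)-x(i2^jT)|\le\delta2^{-j-1}\qquad(i,j\ge0,\ (i+1)2^j\le n).$$
By the binary expansion of $k$, the second family gives $|x(kT)|\le\delta$. Together the constraints imply $\sup_{[0,nT]}|x|\le1+\delta$.

By stationarity of the increments, each constraint in the first family has $\Lambda_1=\lambda(T)$. For a centered normal law with standard deviation $\sigma\ge\varepsilon$, the interval $[-\varepsilon,\varepsilon]$ has $\Lambda_1\le c+\log(\sigma/\varepsilon)$, with $c$ absolute. At level $j$ there are at most $n2^{-j}$ constraints, each with $\sigma=(2^jT)^\alpha$. Inequality (1) therefore gives
$$\lambda\{nT(1+\delta)^{-1/\alpha}\}\le n\big[\lambda(T)+c'\{1+\log(T/\delta)\}\big].$$
Letting $n\to\infty$ and using the monotonicity of $\lambda$,
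$$\limsup_{T'\to\infty}\frac{\lambda(T')}{T'}\le(1+\delta)^{1/\alpha}\,\frac{\lambda(T)+c'\{1+\log(T/\delta)\}}{T}<\infty .$$
Take the lower limit as $T\to\infty$, and then let $\delta\to0$. This shows that the limit exists and is finite.

By Anderson's inequality, a randomly centered ball has probability at most that of the centered ball. Li and Linde (1998) proved that $-r^{1/\alpha}\log\mu\{\bar B(0,r)\}$ has a positive limit. Hence our limit is positive. ∎
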